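\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof\/}.}{\hfill$\Box$\medskip}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relc}{\mathbf{C}}
\newcommand{\algb}{\mathbb{B}}
\newcommand{\algd}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\soc}{\mathrm{soc}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\lin}{\mathsf{LIN}}
\newcommand{\nc}{\mathsf{NC}}
\newcommand{\sharpp}{\sharp\mathsf{P}}
\newcommand{\chom}{\sharp\mathsf{HOM}}
\newcommand{\cshom}{\sharp\mathsf{SURJHOM}}
\newcommand{\ccondens}{\sharp\mathsf{CONDENS}}

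\begin{document}

\title{Counting homomorphisms in parallel:\\
Three fixed-template dichotomy theorems,\\
with $\nc^2$ in place of polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
By the theorem of Bulatov and of Dyer and Richerby, homomorphisms to a fixed
finite relational structure, called a \emph{template}, can be counted in
polynomial time if the template is \emph{strongly balanced}, and counting them
is $\sharpp$-complete otherwise. Chen (2017) carried this dichotomy over to
rational linear combinations of such counts, called \emph{template parameters},
and from there to counting surjective homomorphisms and condensations.

We determine the complexity of the tractable cases. Suppose that all templates
occurring in a fixed template parameter are strongly balanced. We show that
computing the parameter is equivalent to solving systems of linear equations
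modulo the primes in a finite set, which can be computed from the templates.
The reductions consist of a constant number of rounds of logarithmic-space
computation and non-adaptive queries. The parameter is therefore in $\nc^2$,
and it is computable in logarithmic space when the set of primes is empty.
Together with the known hardness results, this shows that for each finite
template, each of the problems of counting homomorphisms, surjective
homomorphisms, and condensations is in $\nc^2$ or is $\sharpp$-complete under
polynomial-time Turing reductions.

The proof has two parts. The first is a parallel algorithm that computes a
compact representation of all homomorphisms to a fixed finite template having
a Mal'tsev polymorphism. The second obtains the number of homomorphisms from
this representation, for a strongly balanced template, by a recursion whose
depth is independent of the input. Our approach is modelled on Luks's parallel
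algorithms for permutation groups (1986), and it uses the representations of
Bulatov and Dalmau (2006).
\end{quote}
\end{abstract}

\newpage

\section{Preliminaries}

For a tuple $x$, we write $x_{<i}$ for $(x_1,\ldots,x_{i-1})$, and $x[i\to a]$
for the result of replacing $x_i$ by $a$. For a set $R$ of tuples,
$\pr_i R=\{x_i \mid x\in R\}$.

\subsection{Structures and counting problems}

Signatures are finite and consist of relation symbols of positive arity.
Structures are finite, and an input structure is given by listing its elements
and tuples. The universe of $\relb$ is $B$, and $\Hom(\rela,\relb)$ is the number
of homomorphisms from $\rela$ to $\relb$.

We use the terminology of Chen~\cite{Chen}. A homomorphism $h$ from $\rela$ to
$\relb$ is \emph{surjective} if $h(A)=B$. It is a \emph{condensation} if, in
addition, $h(R^{\rela})=R^{\relb}$ for each symbol $R$. The problems
$\chom(\relb)$, $\cshom(\relb)$ and $\ccondens(\relb)$ take $\rela$ as input and
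ask for the numbers of maps of these three kinds. A \emph{template parameter} is
a function
\[
f=\beta_1\Hom(\cdot,\relb_1)+\cdots+\beta_k\Hom(\cdot,\relb_k),
\]
where the $\beta_i$ are non-zero rationals and the $\relb_i$ are pairwise
non-isomorphic structures over a common signature. This expression is
unique~\cite[Theorem 3.1]{Chen}, and we call the $\relb_i$ the
\emph{constituents} of $f$.

A relation is \emph{pp-definable} in $\relb$ if it can be defined from the
relations of $\relb$ and equality by conjunction and existential quantification.
The structure $\relb$ is \emph{strongly balanced}~\cite{DR} if, for every
pp-definable $H\subseteq B^a\times B^b\times B^c$, the matrix
\[
M_H(x,y)=|\{z \mid (x,y,z)\in H\}|
\]
is block diagonal with blocks of rank one, after deleting zero rows and columns
and permuting the others.

\subsection{Algebras}

We refer to~\cite{BS,FM} for the basic notions of universal algebra. All our
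algebras are finite and \emph{idempotent}, meaning that each operation $g$
satisfies $g(x,\ldots,x)=x$. Thus singletons and congruence blocks are
subuniverses. We often identify an algebra with its universe. All our algebras
also have a \emph{Mal'tsev term} $m$, which satisfies
\[
m(x,y,y)=m(y,y,x)=x.
\]
A \emph{simple} algebra is one with exactly two congruences. A \emph{polynomial}
is a term operation in which some arguments have been replaced by constants. We
use two standard facts.

\begin{itemize}
\item[(A1)] Every reflexive subuniverse of the square of an algebra is a
congruence. Congruences permute, that is, $\alpha\vee\beta=\alpha\circ\beta$,
and they form a modular lattice.

\item[(A2)] A simple algebra $T$ is polynomially complete or
affine~\cite{Werner,FM}. \emph{Polynomially complete} means that every operation
on $T$ is a polynomial. \emph{Affine} means here that $T$ can be made a vector
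space over a prime field $\F_p$ so that $m(x,y,z)=x-y+z$, and that the graph of
$m$ is a subuniverse of $T^4$. We call $p$ the \emph{characteristic} of $T$.
\end{itemize}

For an algebra $\algd$, let $\Pi(\algd)$ be the set of characteristics of the
simple affine quotients of subalgebras of $\algd$. By a familiar argument, taking
powers produces no further primes.

\begin{prop}\label{prop:primes}
A simple affine quotient $T$ of a subalgebra of $\algd^r$ has its characteristic
in $\Pi(\algd)$.
\end{prop}

\begin{proof}
A non-empty subuniverse $S$ of $T$ is a coset. It is a block of
$\{(x,x-s+t) \mid x\in T,\ s,t\in S\}$, which is a congruence by (A1). Hence
$|S|=1$ or $S=T$.

Let $\varphi\colon K\to T$ be the quotient map. Take a longest prefix
$(a_1,\ldots,a_{i-1})$ such that $\varphi$ is not constant on the set $K'$ of
tuples in $K$ having that prefix. Then $K'$ is a subuniverse, so $\varphi(K')=T$.
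On $K'$ the value $\varphi(x)$ depends only on $x_i$, so $T$ is a quotient of
$\pr_i K'$.
\end{proof}

A \emph{polymorphism} of $\relb$ is a homomorphism from a power of $\relb$ to
$\relb$. Suppose that $\relb$ is non-empty and has a Mal'tsev polymorphism. We
let $\algb$ be the algebra on $B$ whose operations are the idempotent
polymorphisms, and we put $\Pi(\relb)=\Pi(\algb)$. The non-empty subuniverses of
powers of $\algb$ are exactly the non-empty relations that are pp-definable in
$\relb$ when the elements of $B$ may be used as constants~\cite{BKKR,Geiger}. The
empty structure is strongly balanced, and we assign to it the empty set of primes.

The set $\Pi(\relb)$ is computable from $\relb$. Indeed, a Mal'tsev polymorphism
can be found by exhaustive search, and a relation with $s$ tuples is a
subuniverse if and only if the $s$-ary idempotent polymorphisms preserve it. So
one can list the subalgebras and their congruences, and test each simple quotient
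for being affine.

\subsection{Parallel reductions}

Let $\G$ be a finite set of functions on strings with polynomially bounded output
length. Let $\Par(\G)$ be the least class that contains $\G$ and all functions
computable in logarithmic space, is closed under composition, and contains with
each function $g$ the function
\[
(w_0;w_1,\ldots,w_N)\mapsto(w_0;g(w_1),\ldots,g(w_N))
\]
on lists of arbitrary length. Its members are thus computed in a constant number
of rounds, each consisting of a logarithmic-space computation or a batch of
non-adaptive queries.

We write $\nc^2$ for the class of functions computed by logspace-uniform circuits
of bounded fan-in, polynomial size and depth $O(\log^2 n)$. Both $\nc^2$ and
logarithmic space have the two closure properties above. Hence $\Par(\emptyset)$
is logarithmic space, and $\G\subseteq\nc^2$ implies $\Par(\G)\subseteq\nc^2$. We
use that undirected connectivity~\cite{Reingold}, iterated multiplication of
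integers and integer division~\cite{HAB} are in logarithmic space.

Let $\lin_p$ be the problem of deciding whether a linear system over $\F_p$ is
solvable. It is in $\nc^2$~\cite{Mulmuley} and is complete for the class
$\mathsf{Mod}_p\mathsf{L}$~\cite{BDHM}. Finding a solution is in $\Par(\lin_p)$.
One batch of queries identifies the columns that are spanned by earlier columns,
and their variables are set to zero. The remaining system has at most one
solution, which a second batch finds by trying each value of each variable. For a
finite set $\Pi$ of primes, we put $\lin_\Pi=\{\lin_p \mid p\in\Pi\}$.

\section{Frames}\label{sec:frames}

We work with the compact representations of Bulatov and Dalmau~\cite{BD06}, and
borrow for them the name \emph{frame} from Dyer and Richerby~\cite{DR}. The
algorithms of those papers process the constraints of an instance one after
another. Here we develop operations on frames that handle many coordinates at
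once.

Fix an algebra $\algd$ and an integer $r\geq1$, and put $\Pi=\Pi(\algd)$. A
procedure is \emph{efficient} if it computes a function in $\Par(\lin_\Pi)$. Let
$\K$ be the finite collection of quotients of subalgebras of $\algd^r$. Up to
isomorphism, it contains $\algd,\ldots,\algd^r$ and is closed under subalgebras
and quotients. Its members, with their subuniverses, congruences and
homomorphisms, are tabulated in advance.

A \emph{subproduct} is a subuniverse $R$ of a product
$A_1\times\cdots\times A_n$ of members of $\K$, where $n\geq1$. A triple
$(i,a,b)$ is a \emph{fork} of $R$ if it has \emph{witnesses} $t,t'\in R$ with
$t_{<i}=t'_{<i}$, $t_i=a$ and $t'_i=b$. We allow $a=b$. A \emph{frame} of $R$ is
a subset formed by choosing witnesses for each fork. It has $O(n)$ elements, and
it is empty exactly when $R$ is.

The \emph{step problem} for $R$ is the following: given $x\in R$, an index $i$
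and $b\in A_i$, find $x'\in R$ with $x'_{<i}=x_{<i}$ and $x'_i=b$, or report that
there is none. Such an $x'$ exists if and only if $(i,x_i,b)$ is a fork, since
witnesses $t,t'$ yield the solution
\begin{equation}\label{eq:step}
x'=m(x,t,t').
\end{equation}
So a frame solves the step problem in logarithmic space. Taking steps at
$i=1,\ldots,n$ shows that a frame generates $R$ under $m$.

A \emph{local map} on $R$ is a homomorphism from $R$ to a member of $\K$ that
depends on only one coordinate. Given a frame and two local maps $\varphi,\psi$,
we can compute in logarithmic space the image of $R$ under $(\varphi,\psi)$,
along with a preimage of each of its elements. To do so, choose a frame element
for each pair of values attained on the frame, and close these boundedly many
pairs under $m$. In particular, we can test whether two local maps have the same
kernel and, if so, find the induced isomorphism between their images.

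\begin{lemma}\label{lem:steps}
Suppose that an input specifies a non-empty subproduct $R$, that an element of
$R$ can be found efficiently, and that the step problem for $R$ can be solved
efficiently. Then a frame of $R$ can be computed efficiently.
\end{lemma}

\begin{proof}
We do the following for all coordinates $j$ in parallel. Start with a set $Z$
consisting of one element of $R$. In each round, solve the step problem for all
$z\in Z$ and all $(i,b)$. For each value outside $\pr_j Z$ that occurs at
coordinate $j$ of an answer, add one such answer to $Z$. After at most
$|\algd|^r$ rounds, $Z$ no longer changes.

We claim that then $\pr_j Z=\pr_j R$. For $z\in R$, let $R(z,i)$ be the set of
tuples in $R$ that agree with $z$ on the first $i$ coordinates. For fixed $i$, the
set $\pr_j R(z,i)$ depends only on $z_j$: if $z'\in R$ has $z'_j=z_j$ and
$w\in R(z,i)$, then $m(z',z,w)$ lies in $R(z',i)$ and has $j$th entry $w_j$.

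We show by downward induction on $i$ that $z_j\in\pr_j Z$ implies
$\pr_j R(z,i)\subseteq\pr_j Z$. This is clear for $i=n$. To pass from $i$ to
$i-1$, we may assume that $z\in Z$, by the previous paragraph. The set $R(z,i-1)$
is the union of the sets $R(z',i)$, where $z'$ ranges over the answers to the
step problems $(z,i,b)$. Each such $z'$ has $z'_j\in\pr_j Z$, so the induction
hypothesis applies. The case $i=0$ is the claim.

Finally, for each $j$ and each $a\in\pr_j R$, take the tuple $z$ found with
$z_j=a$ and solve $(z,j,b)$ for all $b$. By~\eqref{eq:step}, this gives witnesses
for all forks.
\end{proof}

The main result of this section is that any number of local maps can be fixed
simultaneously.

\begin{theorem}\label{thm:pin}
Given a frame of $R$, local maps $(\varphi_u)_{u\in U}$ and values
$(c_u)_{u\in U}$, one can efficiently compute a frame of
$\{x\in R \mid \varphi_u(x)=c_u \text{ for all } u\in U\}$.
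\end{theorem}

We begin with the task of finding one tuple when the images are simple. The
polynomial $q$ below plays the role that the commutator plays for products of
non-abelian simple groups.

\begin{lemma}\label{lem:simple}
Let $R$ be non-empty, and let $\psi_u\colon R\to T_u$, for $u\in U$, be local
maps onto simple algebras with pairwise distinct kernels. Let $Q$ be the image of
$R$ in $\prod_u T_u$, and let $Q_0$ be the projection of $Q$ to the affine
coordinates. Then
\[
Q=Q_0\times\prod_{T_u\text{ not affine}}T_u.
\]
Given a frame of $R$, the maps $\psi_u$ and $c\in\prod_uT_u$, one can efficiently
find a preimage of $c$ in $R$ or report that there is none.
\end{lemma}

\begin{proof}
Let $F$ be the frame, fix $s\in F$, and let $h\colon R\to Q_0$ be the natural
map. As $F$ generates $R$ under $m$, the set $Q_0$ consists of the elements
\begin{equation}\label{eq:span}
h(s)+\sum_{t\in F}n_t\,(h(t)-h(s)),\qquad 0\leq n_t<\prod_{p\in\Pi}p.
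\end{equation}
Here we have used Proposition~\ref{prop:primes}. By solving one linear system for
each $p\in\Pi$ and applying the Chinese remainder theorem, we either write the
affine part of $c$ in this form or learn that $c\notin Q$. In the first case,
start from $s$ and apply the map $z\mapsto m(z,s,t)$ exactly $n_t$ times for each
$t$. We obtain $o\in R$ with $\psi_u(o)=c_u$ for all affine $T_u$.

Now consider an index $u$ for which $o_u:=\psi_u(o)$ differs from $c_u$. Then
$T_u$ is polynomially complete. It has a binary polynomial that sends $(c_u,c_u)$
to $c_u$ and takes the value $o_u$ whenever one argument is $o_u$. Lift its
constants to $R$ to obtain a polynomial $g$ of $R$, and put
\[
q(y,z)=m\bigl(m(g(y,z),g(y,o),g(o,o)),\,g(o,z),\,o\bigr).
\]
The Mal'tsev identities give $q(o,z)=q(y,o)=o$ for all $y,z\in R$. They also give
$\psi_u(q(y,z))=c_u$ whenever $\psi_u(y)=\psi_u(z)=c_u$.

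For $v\neq u$, the kernels of $\psi_u$ and $\psi_v$ are distinct maximal
congruences. By (A1), the map $(\psi_u,\psi_v)$ is onto $T_u\times T_v$. So we can
find $t_{uv}\in R$ with $\psi_u(t_{uv})=c_u$ and $\psi_v(t_{uv})=\psi_v(o)$. Start
from any $z$ with $\psi_u(z)=c_u$, and replace $z$ by $q(z,t_{uv})$ for each
$v\neq u$ in turn. The value $\psi_u(z)$ remains $c_u$. The value $\psi_v(z)$
becomes $\psi_v(o)$ when $v$ is processed, and does not change afterwards. Call
the result $t_u$.

Starting from $o$, apply the maps $z\mapsto m(z,o,t_u)$ in turn, for all indices
$u$ just considered. The map for $u$ changes $\psi_u(z)$ from $o_u$ to $c_u$ and
preserves every other $\psi_v(z)$. We end with a preimage of $c$, which also
proves the formula for $Q$.

The polynomials used come from a fixed finite list of terms, and all operations
act coordinatewise. Each coordinate of each long composition above can therefore
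be evaluated by scanning a list while storing one element of a member of $\K$.
This takes logarithmic space.
\end{proof}

The algorithm of Lemma~\ref{lem:simple} also applies when kernels are repeated:
check that the values prescribed for maps with a common kernel are compatible,
and keep one of those maps.

\medskip
\begin{proof} (Theorem~\ref{thm:pin})
If $R$ is empty or some $c_u$ lies outside $\varphi_u(R)$, return the empty
frame. Discard each $u$ with $|\varphi_u(R)|=1$. For each remaining $u$, compose
$\varphi_u$ with a map from $\varphi_u(R)$ onto a simple quotient $T_u$. Call the
composite $\psi_u$, and let $c'_u$ be the image of $c_u$. It suffices to compute a
frame of
\[
R'=\{x\in R \mid \psi_u(x)=c'_u\text{ for all }u\}.
\]
Indeed, $R'$ contains the desired set and each $\varphi_u(R')$ is smaller than
$\varphi_u(R)$, so a bounded number of repetitions finishes the job.

Lemma~\ref{lem:simple} finds an element of $R'$ or shows that $R'$ is empty. By
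Lemma~\ref{lem:steps}, it remains to solve a step problem $(x,i,b)$ for $R'$. Put
\[
K=\{z\in R \mid z_{<i}=x_{<i},\ z_i=b\}.
\]
A step in $R$ finds an element of $K$ or shows that $K$ is empty. Steps in $K$ are
trivial at indices up to $i$, and are steps in $R$ at later indices. So
Lemma~\ref{lem:steps} gives a frame of $K$.

A non-empty $K$ is a congruence block of $R$. By (A1), each $\psi_u(K)$ is then a
congruence block of $T_u$, so it is a singleton or all of $T_u$. Check the
singletons against the values $c'_u$, and apply Lemma~\ref{lem:simple} to $K$ and
the other maps. This finds an element of $K\cap R'$ if there is one.
\end{proof}

\begin{corollary}\label{cor:images}
Let $\varphi=(\varphi_1,\ldots,\varphi_N)$ be a non-empty list of local maps on a
subproduct $R$.
\begin{itemize}
\item[(a)] From a frame of $R$, one can efficiently compute a frame of
$\varphi(R)$.
\item[(b)] Suppose that one can efficiently compute a frame of $\varphi(R)$ and,
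given $y\in\varphi(R)$, a frame of $\{x\in R\mid\varphi(x)=y\}$. Then one can
efficiently compute a frame of $R$.
\end{itemize}
\end{corollary}

\begin{proof}
The empty case is immediate. For (a), a step in $\varphi(R)$ prescribes the values
of an initial segment of the list $\varphi$. It is solved by
Theorem~\ref{thm:pin}, so Lemma~\ref{lem:steps} applies.

For (b), consider the subproduct $\{(\varphi(x),x)\mid x\in R\}$. To find an
element, or to take a step at one of the first $N$ coordinates, do so in
$\varphi(R)$ and lift the result using a frame of its fibre. A step at a later
coordinate is a step within one fibre. Lemma~\ref{lem:steps} gives a frame, and
(a) removes the first $N$ coordinates.
\end{proof}

\section{Primitive subuniverses}

To pass from prescribed values to arbitrary constraints, we need to know when
constraints can be satisfied independently of each other. This section is purely
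algebraic. Its models in group theory are Baer's description of the minimal normal
subgroups of a primitive group and Gasch\"utz's theory of crowns (see~\cite{DH}).

Call a subuniverse $S$ of an algebra $C$ \emph{primitive} if
$\emptyset\neq S\neq C$ and $S$ meets every block of every congruence of $C$ other
than equality. An \emph{atom} is a minimal congruence other than equality, and the
\emph{socle} $\soc(C)$ is the join of the atoms.

\begin{theorem}\label{thm:independence}
For each $u$ in a finite set $U$, let $\varphi_u\colon R\to C_u$ be a surjective
homomorphism and let $S_u$ be a primitive subuniverse of $C_u$. Let $\sigma_u$ be
the kernel of the induced map $R\to C_u/\soc(C_u)$, and suppose that all
$\sigma_u$ have the same number of blocks. Partition $U$ into classes $W$
according to the congruence $\sigma_u$, and write $\sigma_W$ for its common value
on $W$.

Let $x\in R$. Suppose that, for each $W$, the $\sigma_W$-block of $x$ contains an
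element $y_W$ with $\varphi_u(y_W)\in S_u$ for all $u\in W$. Then there is
$x'\in R$ such that $(x,x')\in\sigma_u$ and $\varphi_u(x')\in S_u$ for all
$u\in U$.
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{lem:cover}
Let $\varphi\colon R\to C$ be a surjective homomorphism with kernel $\alpha$, and
let $S\subseteq R$ be the preimage of a primitive subuniverse of $C$. Let
$\gamma,\eta$ be congruences of $R$ with $\gamma\not\leq\alpha$ and
$\gamma\wedge\eta\leq\alpha$. Then $(\alpha\vee\eta)\cap S^2\subseteq\alpha$, and
$\alpha\vee\eta$ either equals or covers $\alpha$.
\end{lemma}

\begin{proof}
If $\theta\not\leq\alpha$, then $S$ meets every block of
$\theta\vee\alpha=\theta\circ\alpha$. Since $S$ is a union of $\alpha$-blocks, it
follows that
\begin{equation}\label{eq:meets}
S\text{ meets every block of every congruence }\theta\not\leq\alpha.
\end{equation}
Define
\[
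\theta=\{(x,y)\in\eta \mid \text{there is }(s,t)\in\eta\cap S^2
\text{ with }(x,s),(y,t)\in\gamma\}.
\]
This is a subuniverse of $R^2$. It is reflexive by~\eqref{eq:meets} applied to
$\gamma$, so it is a congruence.

Suppose that $(x,y)\in\theta$, with $s,t$ as in the definition, and that $x\in S$.
Then $z=m(x,s,t)$ is in $S$. Modulo $\gamma$ we have $z\equiv t\equiv y$, and
modulo $\eta$ we have $z\equiv x\equiv y$. Thus $(z,y)\in\alpha$, and $y\in S$.
Hence $S$ is a union of $\theta$-blocks. As $S\neq R$, statement~\eqref{eq:meets}
forces $\theta\leq\alpha$.

In particular, $\eta\cap S^2\subseteq\theta\subseteq\alpha$. If $s,t\in S$ and
$s\mathrel{\alpha}z\mathrel{\eta}t$, then $z\in S$, and so $(s,t)\in\alpha$. This
is the first assertion.

For the second, let $\alpha<\beta\leq\alpha\vee\eta$ and
$(x,y)\in\alpha\vee\eta$. By~\eqref{eq:meets}, there are $s,t\in S$ with
$(x,s),(y,t)\in\beta$. The first assertion gives $(s,t)\in\alpha$, whence
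$(x,y)\in\beta$. So $\beta=\alpha\vee\eta$.
\end{proof}

\begin{lemma}\label{lem:socle}
Suppose that $C$ has a primitive subuniverse $S$. Then $\soc(C)$ is comparable
with every congruence of $C$, and equality is a meet of lower covers of $\soc(C)$.
If $C$ has more than one atom, then $\soc(C)$ covers each atom, and $S$ contains
exactly one element of each block of each atom.
\end{lemma}

\begin{proof}
This is clear if there is just one atom, so suppose that there are several. Apply
Lemma~\ref{lem:cover} to the identity map of $C$, with an atom as $\gamma$. It
shows that a congruence $\eta$ not above $\gamma$ is equality or an atom, and that
$\eta$ relates no two distinct elements of $S$. Consequently every congruence
other than equality and the atoms lies above all atoms, and hence above
$\soc(C)$. This gives the comparability and covering assertions, and the meet of
two distinct atoms is equality. Finally, each atom can serve as $\eta$, and $S$
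meets all its blocks by primitivity.
\end{proof}

\begin{proof} (Theorem~\ref{thm:independence})
Let $\alpha_u$ be the kernel of $\varphi_u$. Fix a class $W$, and put
$\sigma=\sigma_W$ and $\alpha=\bigwedge_{u\in W}\alpha_u$. We claim that, for all
congruences $\delta\leq\sigma$ and $\eta$ of $R$,
\begin{equation}\label{eq:supplement}
\delta\vee\alpha=\sigma\ \text{ and }\ \eta\not\leq\sigma
\qquad\text{imply}\qquad(\delta\wedge\eta)\vee\alpha=\sigma.
\end{equation}

Suppose instead that $\lambda=(\delta\wedge\eta)\vee\alpha$ is strictly below
$\sigma$. By Lemma~\ref{lem:socle}, $\alpha$ is a meet of lower covers of
$\sigma$. Choose a minimal set $\{\kappa_1,\ldots,\kappa_s\}$ of these covers with
$\lambda\wedge\kappa_1\wedge\cdots\wedge\kappa_s=\alpha$, and put
$\gamma=\sigma\wedge\kappa_1\wedge\cdots\wedge\kappa_s$. Let $\ell$ denote height
in the congruence lattice. Minimality gives $s\leq\ell(\lambda)-\ell(\alpha)$,
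and modularity gives $\ell(\gamma)\geq\ell(\sigma)-s$. Thus $\gamma>\alpha$, while
$\gamma\wedge\lambda=\alpha$.

Put $\gamma'=\gamma\wedge\delta$. By modularity,
$\gamma'\vee\alpha=\gamma\wedge(\delta\vee\alpha)=\gamma$. So there is $u\in W$
with $\gamma'\not\leq\alpha_u$. On the other hand,
\[
\gamma'\wedge\eta\leq\gamma\wedge\lambda=\alpha\leq\alpha_u.
\]
By Lemma~\ref{lem:cover}, $\alpha_u\vee\eta$ equals or covers $\alpha_u$. It
therefore lies below $\sigma_u=\sigma$, contrary to $\eta\not\leq\sigma$. This
proves~\eqref{eq:supplement}.

Next, each $v\in U\setminus W$ has $\alpha_v\not\leq\sigma$. Otherwise $\sigma$
would induce a congruence of $C_v$, and would be comparable with $\sigma_v$ by
Lemma~\ref{lem:socle}. Having equally many blocks, the two would coincide, and $v$
would belong to $W$.

Start with $\delta=\sigma$ and apply~\eqref{eq:supplement} with $\eta=\alpha_v$
for each $v\notin W$ in turn. We find that
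$\delta_W=\sigma\wedge\bigwedge_{v\notin W}\alpha_v$ satisfies
$\delta_W\circ\alpha=\sigma$. Hence, for each $z$ in the $\sigma$-block of $x$,
there is $z'$ with $(z,z')\in\delta_W$ and $(z',y_W)\in\alpha$. The passage from
$z$ to $z'$ achieves $\varphi_u(z')\in S_u$ for all $u\in W$. It changes no value
$\varphi_v$ with $v\notin W$, and it stays within a block of every $\sigma_u$.
Starting from $x$, we make one such move for each class, and arrive at $x'$.
\end{proof}

\section{The complexity of Mal'tsev constraints}

We return to the setting of Section~\ref{sec:frames}. A \emph{constraint} on a
subproduct $R$ is a condition $\varphi_u(x)\in S_u$, where $\varphi_u$ is a local
map and $S_u$ is a subuniverse of its codomain.

\begin{theorem}\label{thm:intersect}
Given a frame of a subproduct $R$ and any list of constraints, one can efficiently
compute a frame of the set of tuples in $R$ that satisfy all of them.
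\end{theorem}

\begin{proof}
By induction on $d$, we construct an efficient procedure for the case that
$|\varphi_u(R)|\leq d$ for all $u$. The case $d=|\algd|^r$ is the theorem, and the
case $d=1$ is trivial. Let $d\geq2$.

The procedure has stages $0,1,\ldots,d-1$. Each replaces $R$ by a subuniverse that
still contains all solutions. Before each stage, we put $C_u=\varphi_u(R)$ and
replace $S_u$ by $S_u\cap C_u$. If $R$ or some $S_u$ is empty, we return the empty
frame. We discard the constraints with $S_u=C_u$, and call a remaining constraint
\emph{large} if $|C_u|=d$. Note that $C_u$ and $S_u$ do not change as long as $u$
stays large.

\medskip\noindent\emph{Stage $0$.}
For each large $u$ with $S_u$ not primitive, choose a congruence $\theta_u$ of
$C_u$, other than equality, that has a block disjoint from $S_u$. Require the
image of $x$ in $C_u/\theta_u$ to lie in the image of $S_u$. These quotients have
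fewer than $d$ elements, so the induction hypothesis lets us impose all the
requirements at once. Afterwards, every large constraint is primitive.

\medskip
For $1\leq k<d$, stage $k$ imposes the set $U$ of currently large constraints with
$|C_u/\soc(C_u)|=k$. We may assume that $U\neq\emptyset$. Let $R'$ be the set of
tuples in $R$ that satisfy the constraints in $U$. We must compute a frame of
$R'$.

\medskip\noindent\emph{Stage $1$.}
Let $u\in U$. If $C_u$ has one atom, then it is simple. Otherwise, choose two
atoms $\mu,\nu$. By Lemma~\ref{lem:socle}, the algebras $C_u/\mu$ and $C_u/\nu$
are simple, and $S_u$ maps isomorphically onto each of them. This gives an
isomorphism $g\colon C_u/\mu\to C_u/\nu$. As $\mu\wedge\nu$ is equality, an
element $c$ lies in $S_u$ if and only if $g(c/\mu)=c/\nu$.

List the local maps from $R$ onto all these simple algebras, keeping one map for
each kernel. Call the list $\psi$, and put $Q=\psi(R)$. Then $R'=\psi^{-1}(Q')$,
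where $Q'\subseteq Q$ is defined by conditions of two kinds: a coordinate lies in
a subuniverse, or two coordinates are related by an isomorphism. No isomorphism
joins an affine algebra to a non-affine one. By Lemma~\ref{lem:simple}, the search
for an element of $Q'$ thus splits into two independent problems.

On the affine coordinates, each condition defines a coset, being closed under
$m$. Using~\eqref{eq:span}, we obtain one linear system for each $p\in\Pi$.

On the other coordinates, $Q$ is a full product. Form the undirected graph whose
vertices are the pairs (coordinate, value) and whose edges are given by the
isomorphisms. Each of its components projects onto a component of the
corresponding graph on coordinates. Call a component \emph{good} if it has at most
one value for each coordinate and all its values obey the conditions of the first
kind. A solution is precisely a choice of one good component over each component
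of coordinates. It can be found, if it exists, in logarithmic space.

Prescribing coordinates only adds conditions of the first kind. So we can
efficiently find an element of $Q'$, if there is one, and solve its step problem.
Lemma~\ref{lem:steps} gives a frame of $Q'$, Theorem~\ref{thm:pin} gives frames of
the fibres of $\psi$, and Corollary~\ref{cor:images}(b) gives a frame of $R'$.

\medskip\noindent\emph{Stage $k$, for $2\leq k<d$.}
Let $\psi_u\colon R\to C_u/\soc(C_u)$ be the induced local map, put
$\psi=(\psi_u)_{u\in U}$, and partition $U$ into classes as in
Theorem~\ref{thm:independence}. Since $k\geq2$, each block of $\soc(C_u)$ has
fewer than $d$ elements.

For each class $W$ and each of the $k$ blocks of $\sigma_W$, compute a frame of
the block by Theorem~\ref{thm:pin}. On this block, each $\varphi_u$ with $u\in W$
takes fewer than $d$ values. So the induction hypothesis lets us test whether the
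block contains a tuple satisfying the constraints in $W$. The blocks that pass
form a subuniverse $Y_W$ of $R/\sigma_W$, since they are the image of a
subuniverse of $R$. As $k<d$, the induction hypothesis also gives a frame of
\[
Y=\{x\in R\mid x/\sigma_W\in Y_W\text{ for all }W\}.
\]
We have $R'\subseteq Y$, and Theorem~\ref{thm:independence} shows that
$\psi(R')=\psi(Y)$. So Corollary~\ref{cor:images}(a) yields a frame of $\psi(R')$.

Given $y\in\psi(R')$, Theorem~\ref{thm:pin} yields a frame of
$\{x\in R\mid\psi(x)=y\}$. On this set, each $\varphi_u$ with $u\in U$ takes fewer
than $d$ values. The induction hypothesis therefore gives a frame of
$\{x\in R'\mid\psi(x)=y\}$. By Corollary~\ref{cor:images}(b), we obtain a frame of
$R'$.

\medskip
After stage $d-1$, no large constraint remains, and one more use of the induction
hypothesis imposes all the others. The whole procedure consists of a bounded
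number of batches of calls to efficient procedures, so it is efficient.
\end{proof}

\begin{corollary}\label{cor:maltsev}
Let $\relb$ be a fixed non-empty structure with a Mal'tsev polymorphism. There is
a function in $\Par(\lin_{\Pi(\relb)})$ that, given a structure $\rela$ with
universe $\{1,\ldots,n\}$, outputs a frame of the set of homomorphisms from
$\rela$ to $\relb$, viewed as a subuniverse of $\algb^n$.
\end{corollary}

\begin{proof}
Take $\algd=\algb$, and let $r$ bound the arities. Extend each $x\in B^n$ by one
coordinate for each tuple $(a_1,\ldots,a_s)$ of each relation of $\rela$, holding
$(x_{a_1},\ldots,x_{a_s})\in\algb^s$. The extended tuples form a subproduct whose
step problem is trivial, so Lemma~\ref{lem:steps} gives a frame. Use
Theorem~\ref{thm:intersect} to confine each new coordinate to the corresponding
relation of $\relb$. Then remove the new coordinates by
Corollary~\ref{cor:images}(a).
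\end{proof}

\section{The complexity of strongly balanced templates}

We now count. Matrices of rank one are the basis of the sequential algorithms of
Bulatov~\cite{Bulatov} and of Dyer and Richerby~\cite{DR}, and they are the basis
of ours. We arrange that each recursive call shrinks all non-trivial coordinates
together, which keeps the depth of the recursion at most $|B|$.

\begin{theorem}\label{thm:count}
If $\relb$ is strongly balanced, then $\Hom(\cdot,\relb)$ is in
$\Par(\lin_{\Pi(\relb)})$.
\end{theorem}

\begin{proof}
Empty templates and empty inputs are trivial. A strongly balanced structure has a
Mal'tsev polymorphism~\cite{DR}. By Corollary~\ref{cor:maltsev}, it suffices to
compute $|R|$ efficiently from a frame of a non-empty subuniverse $R$ of
$\algb^n$. We use induction on a bound $d\leq|B|$ for the sizes $|\pr_iR|$. If
$d=1$, then $|R|=1$. Let $d\geq2$.

For each $i$, let $\psi_i\colon R\to T_i$ be the local map onto a simple quotient
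of $\pr_iR$, or onto a one-element algebra if $|\pr_iR|=1$. Compute a frame of
$Q=(\psi_1,\ldots,\psi_n)(R)$ by Corollary~\ref{cor:images}(a). The pairs $(a,b)$
for which $(i,a,b)$ is a fork of $Q$ form a reflexive subuniverse of $T_i^2$. By
(A1), it is equality or all of $T_i^2$. Let $I$ be the set of indices for which it
is not equality.

For $i\notin I$, the $i$th entry of a tuple in $Q$ is determined by the earlier
entries. For $i\in I$, formula~\eqref{eq:step} shows that the earlier entries can
be continued by any element of $T_i$. Hence projection is a bijection from $Q$ to
$\prod_{i\in I}T_i$. For $y$ in this product, put
\[
R_y=\{x\in R\mid\psi_i(x)=y_i\text{ for all }i\in I\},\qquad w(y)=|R_y|>0.
\]
All of $\psi_1,\ldots,\psi_n$ are constant on $R_y$, so $|\pr_iR_y|<d$ for all
$i$. By Theorem~\ref{thm:pin} and the induction hypothesis, $w(y)$ can be computed
efficiently from $y$ and the frame of $R$.

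Fix $i\in I$, and consider
\[
H=\{(x,x',z)\in R^3\mid\psi_i(z)=\psi_i(x)\text{ and }
\psi_j(z)=\psi_j(x')\text{ for all }j\in I\setminus\{i\}\}.
\]
This is a subuniverse of $\algb^{3n}$, so it has a pp-definition with constants.
Replace the constants by new free variables, appended to $x$. We obtain a relation
$H'$ that is pp-definable in $\relb$ and for which $M_H$ is a submatrix of
$M_{H'}$. For $x,x'\in R$, the entry $M_H(x,x')$ is $w(y)$, where $y_i=\psi_i(x)$
and $y_j=\psi_j(x')$ for $j\neq i$. These entries are positive, so they lie in a
single block of $M_{H'}$, which has rank one. It follows that the ratio
$w(y[i\to a])/w(y[i\to b])$ does not depend on $y$.

Fix $s\in\prod_{i\in I}T_i$. Changing $s$ into $y$ one coordinate at a time gives
\[
\frac{w(y)}{w(s)}=\prod_{i\in I}\frac{w(s[i\to y_i])}{w(s)}.
\]
Summing over $y$, we obtain
\[
|R|=w(s)^{1-|I|}\prod_{i\in I}\ \sum_{a\in T_i}w(s[i\to a]).
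\]
The right side involves $O(n)$ values of $w$, each at most $|B|^n$. We compute
them in one batch and do the arithmetic in logarithmic space.
\end{proof}

Conversely, the primes of each constituent are all needed, even inside a linear
combination. The argument combines two known techniques: the encoding of linear
equations in an affine quotient, as in Larose and Tesson~\cite{LT}, and the
extraction of one count by gluing on fixed structures, as
in~\cite{Lovasz,BD07,CDM,Chen}. We give it in order to verify that the reduction
is of the required kind.

\begin{theorem}\label{thm:lower}
Let $\relb$ be a constituent of a template parameter $f$. If $\relb$ has a
Mal'tsev polymorphism and $p\in\Pi(\relb)$, then $\lin_p\in\Par(f)$.
\end{theorem}

\begin{proof}
Let $T$ be a simple affine quotient of a subalgebra of $\algb$, of characteristic
$p$, and fix a non-zero $e\in T$. A system $Mx=c$ is solvable over $\F_p$ if and
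only if $Mx=c\cdot e$ is solvable with unknowns in $T$. (For the backward
direction, apply a linear functional sending $e$ to $1$.) With auxiliary variables
for partial sums, the latter system can be rewritten in logarithmic space using
only equations $x-y+z=w$ and equations that fix a variable.

The preimages in $\algb$ of these relations are subuniverses of powers, so they
have pp-definitions with constants. Substitute the definitions, introduce one
element for each constant, and contract the equalities. Let $\bar b$ be a tuple
listing $B$. We obtain, in logarithmic space, a structure $\rela$ and a tuple
$\bar a$ of $|B|$ elements such that the system is solvable if and only if
\[
N=\Hom((\rela,\bar a),(\relb,\bar b))
\]
is non-zero. Here homomorphisms must send the distinguished tuple to the
distinguished tuple.

For structures with distinguished $|B|$-tuples, let $\rela\cdot\rela'$ be formed
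from their disjoint union by identifying corresponding distinguished elements.
This makes their isomorphism types a monoid, on which each function
$\chi_{\relc,\bar c}=\Hom(\cdot,(\relc,\bar c))$ is multiplicative and takes the
value $1$ at the unit. Non-isomorphic pairs $(\relc,\bar c)$ give distinct
functions, by Lov\'asz's argument~\cite{Lovasz}: homomorphism counts determine
injective homomorphism counts by M\"obius inversion, and finite structures with
injective homomorphisms in both directions are isomorphic. By Dedekind's lemma on
characters, these distinct functions are linearly independent.

Writing $f=\sum_i\beta_i\Hom(\cdot,\relb_i)$, we have
\[
f(\rela\cdot\rela')=\sum_i\ \sum_{\bar c\in B_i^{|B|}}
\beta_i\,\chi_{\relb_i,\bar c}(\rela,\bar a)\,
\chi_{\relb_i,\bar c}(\rela',\bar a').
\]
By linear independence, there are finitely many fixed pairs $(\rela'_j,\bar a'_j)$
and rationals $\lambda_j$ with the following property. For each pair
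$(\relb_i,\bar c)$ in this sum, the number
$\sum_j\lambda_j\chi_{\relb_i,\bar c}(\rela'_j,\bar a'_j)$ is $1$ if the pair is
isomorphic to $(\relb,\bar b)$, and is $0$ otherwise. Thus
\[
\sum_j\lambda_j f(\rela\cdot\rela'_j)=\beta\,|\mathrm{Aut}(\relb)|\,N,
\]
where $\beta\neq0$ is the coefficient of $\relb$ in $f$. A constant number of
non-adaptive queries therefore determines $N$.
\end{proof}

\section{Complexity results}

For the hard cases we rely on earlier work. The first part of the following
statement is due to Bulatov~\cite{Bulatov} and, in this form, to Dyer and
Richerby~\cite{DR}. The second part is due to Chen~\cite[Theorem 4.1]{Chen}.
Hardness and completeness for $\sharpp$ refer to polynomial-time Turing
reductions.

\begin{theorem}\label{thm:known}
\textup{(a)} Strong balance is decidable, and $\chom(\relb)$ is $\sharpp$-complete
whenever $\relb$ is not strongly balanced.
\textup{(b)} If $\relb$ is a constituent of a template parameter $f$, then
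$\chom(\relb)$ polynomial-time Turing reduces to $f$.
\end{theorem}

Our main theorem is the following classification.

\begin{theorem}\label{thm:main}
Let $f$ be a fixed template parameter with constituents $\relb_1,\ldots,\relb_k$.
\begin{itemize}
\item If all constituents are strongly balanced, then
\[
\Par(f)=\Par(\lin_\Pi),\qquad\text{where }
\Pi=\Pi(\relb_1)\cup\cdots\cup\Pi(\relb_k).
\]
In particular, $f$ is in $\nc^2$, and $f$ is computable in logarithmic space if
$\Pi=\emptyset$.
\item Otherwise, $f$ is $\sharpp$-hard.
\end{itemize}
From the constituents, one can decide which case holds and, in the first case,
compute $\Pi$.
\end{theorem}

\begin{proof}
In the first case, Theorem~\ref{thm:count} computes each $\Hom(\cdot,\relb_i)$ in
$\Par(\lin_\Pi)$, and a fixed linear combination can be formed in logarithmic
space. So $\Par(f)\subseteq\Par(\lin_\Pi)\subseteq\nc^2$. Theorem~\ref{thm:lower}
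gives $\Par(\lin_\Pi)\subseteq\Par(f)$. The second case and decidability follow
from Theorem~\ref{thm:known}, and we saw in the preliminaries how to compute the
sets $\Pi(\relb_i)$.
\end{proof}

The number of rounds, and the degree of the polynomial that bounds the circuit
size, depend on $f$. Every finite set of primes occurs as $\Pi$. Indeed, consider
$\mathbb{Z}_M$ with the relation $x-y+z=w$. It is strongly balanced, as its
pp-definable relations are subgroups. Its idempotent polymorphisms are the affine
combinations, so its primes are those dividing $M$.

We now specialize to the three counting problems. An element of $\relb$ is
\emph{isolated} if it occurs in no tuple of a relation. A \emph{thinning} of
$\relb$ is obtained by deleting any set of tuples from its relations and any set
of elements that are isolated in $\relb$. Associate a finite family of structures
with each problem as follows:
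\begin{itemize}
\item with $\chom(\relb)$, the family $\{\relb\}$;
\item with $\cshom(\relb)$, the induced substructures of $\relb$;
\item with $\ccondens(\relb)$, the thinnings of $\relb$.
\end{itemize}

\begin{corollary}\label{cor:three}
Let $\relb$ be a fixed finite structure, and let $f$ be one of $\chom(\relb)$,
$\cshom(\relb)$ and $\ccondens(\relb)$. If all structures $\relc$ in the
associated family are strongly balanced, then $\Par(f)=\Par(\lin_\Pi)$ for
$\Pi=\bigcup_{\relc}\Pi(\relc)$, and so $f$ is in $\nc^2$. Otherwise, $f$ is
$\sharpp$-complete.
\end{corollary}

\begin{proof}
A homomorphism is surjective when it misses no element. It is a condensation when
it misses no tuple of any relation and no isolated element. Write $\|\relc\|$ for
the number of elements of $\relc$ plus the sum of the sizes of its relations.
Inclusion and exclusion show that the two counts are
\[
\sum_{\relc\text{ induced substructure}}(-1)^{|B|-|C|}\,\Hom(\rela,\relc)
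\qquad\text{and}\qquad
\sum_{\relc\text{ thinning}}(-1)^{\|\relb\|-\|\relc\|}\,\Hom(\rela,\relc).
\]
In each sum, isomorphic structures have the same sign, so nothing cancels. The
constituents of $f$ are thus the members of its family, up to isomorphism. All
three problems are in $\sharpp$, and Theorem~\ref{thm:main} applies.
\end{proof}

Corollary~\ref{cor:three} strengthens the dichotomy of~\cite{Bulatov,DR} and the
two dichotomies of Chen~\cite[Theorems 5.3 and 5.4]{Chen}, in which the upper
bound is polynomial time. In particular, none of their tractable cases is hard for
$\mathsf{P}$ under logarithmic-space reductions, unless $\mathsf{P}=\nc$.

For graphs, the counting of surjective homomorphisms and of compactions was
classified by Focke, Goldberg and \v{Z}ivn\'y~\cite{FGZ}. Expansions like those
above appear in that setting in~\cite{FGZ,Dell}, and Chen, Curticapean and
Dell~\cite{CCD} studied the exponential-time complexity of the hard cases. Other
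work has enlarged the class of problems covered: to complex weights~\cite{CC},
with a criterion recently shown to be decidable~\cite{LM}, and, in a recent
preprint, to Holant problems over all finite domains~\cite{Zhou}. The upper bound
in these dichotomies is again polynomial time. Our results concern unweighted
templates, and we do not address whether those larger classes admit parallel
algorithms.

Corollary~\ref{cor:maltsev} also places the decision problem for each template
with a Mal'tsev polymorphism in $\Par(\lin_{\Pi(\relb)})$, and here there are
several predecessors. Parallel algorithms for permutation groups with bounded
orbits, which cover constraints given by cosets, are due to Luks~\cite{Luks}, with
sharper bounds by Arvind, Kurur and Vijayaraghavan~\cite{AKV}. Two-element
templates were classified by Allender et al.~\cite{ABISV}. Dalmau and
Larose~\cite{DL} gave a logarithmic-space bound for Mal'tsev templates of bounded
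width, and Bodirsky and Moorhead~\cite{BM} treated conservative Mal'tsev
templates. A preprint of Deli\'c et al.~\cite{Delic} announces the upper bound
$\mathsf{DET}$, a subclass of $\nc^2$, for the decision problem over all Mal'tsev
templates. We have not checked that preprint and do not use it. The corollary
computes a frame of the whole solution set and uses only the primes of the
template; both features are needed in our proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\small

\bibitem{ABISV} E.~Allender, M.~Bauland, N.~Immerman, H.~Schnoor and H.~Vollmer.
The complexity of satisfiability problems: Refining Schaefer's theorem.
\emph{J. Comput. Syst. Sci.}, 75, 2009.

\bibitem{AKV} V.~Arvind, P.~Kurur and T.~C. Vijayaraghavan. Bounded color
multiplicity graph isomorphism is in the \#L hierarchy. In \emph{CCC}, 2005.

\bibitem{BM} M.~Bodirsky and A.~Moorhead. Conservative Maltsev constraint
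satisfaction problems. arXiv preprint, 2025.

\bibitem{BKKR} V.~Bodnarchuk, L.~Kaluzhnin, V.~Kotov and B.~Romov. Galois theory
for Post algebras I, II. \emph{Cybernetics}, 5, 1969.

\bibitem{Bulatov} A.~Bulatov. The complexity of the counting constraint
satisfaction problem. \emph{J. ACM}, 60, 2013.

\bibitem{BD06} A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev
constraints. \emph{SIAM J. Comput.}, 36, 2006.

\bibitem{BD07} A.~Bulatov and V.~Dalmau. Towards a dichotomy theorem for the
counting constraint satisfaction problem. \emph{Inf. Comput.}, 205, 2007.

\bibitem{BDHM} G.~Buntrock, C.~Damm, U.~Hertrampf and C.~Meinel. Structure and
importance of logspace-MOD class. \emph{Math. Systems Theory}, 25, 1992.

\bibitem{BS} S.~Burris and H.~P. Sankappanavar. \emph{A Course in Universal
Algebra}. Springer, 1981.

\bibitem{CC} J.-Y. Cai and X.~Chen. Complexity of counting CSP with complex
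weights. \emph{J. ACM}, 64, 2017.

\bibitem{Chen} H.~Chen. Homomorphisms are indeed a good basis for counting: Three
fixed-template dichotomy theorems, for the price of one. arXiv:1710.00234, 2017.

\bibitem{CCD} H.~Chen, R.~Curticapean and H.~Dell. The exponential-time complexity
of counting (quantum) graph homomorphisms. In \emph{WG}, 2019.

\bibitem{CDM} R.~Curticapean, H.~Dell and D.~Marx. Homomorphisms are a good basis
for counting small subgraphs. In \emph{STOC}, 2017.

\bibitem{DL} V.~Dalmau and B.~Larose. Maltsev + Datalog $\to$ symmetric Datalog.
In \emph{LICS}, 2008.

\bibitem{Delic} D.~Deli\'c et al. Maltsev constraint satisfaction problems and
deterministic logspace with counting. arXiv preprint.

\bibitem{Dell} H.~Dell. Note on ``The complexity of counting surjective
homomorphisms and compactions''. arXiv:1710.01712, 2017.

\bibitem{DH} K.~Doerk and T.~Hawkes. \emph{Finite Soluble Groups}. de Gruyter,
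1992.

\bibitem{DR} M.~Dyer and D.~Richerby. An effective dichotomy for the counting
constraint satisfaction problem. \emph{SIAM J. Comput.}, 42, 2013.

\bibitem{FGZ} J.~Focke, L.~A. Goldberg and S.~\v{Z}ivn\'y. The complexity of
counting surjective homomorphisms and compactions. arXiv:1706.08786, 2017.

\bibitem{FM} R.~Freese and R.~McKenzie. \emph{Commutator Theory for Congruence
Modular Varieties}. Cambridge University Press, 1987.

\bibitem{Geiger} D.~Geiger. Closed systems of functions and predicates.
\emph{Pacific J. Math.}, 27, 1968.

\bibitem{HAB} W.~Hesse, E.~Allender and D.~A.~M. Barrington. Uniform
constant-depth threshold circuits for division and iterated multiplication.
\emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem{LT} B.~Larose and P.~Tesson. Universal algebra and hardness results for
constraint satisfaction problems. \emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem{LM} C.~Liu and B.~Meng. From block orthogonality to decidability in
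complex-weighted counting CSP. arXiv:2608.14845, 2026.

\bibitem{Lovasz} L.~Lov\'asz. Operations with structures. \emph{Acta Math. Acad.
Sci. Hungar.}, 18, 1967.

\bibitem{Luks} E.~M. Luks. Parallel algorithms for permutation groups and graph
isomorphism. In \emph{FOCS}, 1986.

\bibitem{Mulmuley} K.~Mulmuley. A fast parallel algorithm to compute the rank of a
matrix over an arbitrary field. \emph{Combinatorica}, 7, 1987.

\bibitem{Reingold} O.~Reingold. Undirected connectivity in log-space.
\emph{J. ACM}, 55, 2008.

\bibitem{Werner} H.~Werner. Congruences on products of algebras and functionally
complete algebras. \emph{Algebra Universalis}, 4, 1974.

\bibitem{Zhou} Y.~Zhou. A dichotomy for complex-valued Holant problems on every
finite domain. arXiv:2612.25884, 2026.

\end{thebibliography}

\end{document}
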